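# Worst-case complexity of SSM for minimizing a quadratic over a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential subspace method (SSM) minimizes a quadratic over a sphere by repeatedly minimizing it over the span of four vectors: the current iterate, the gradient, an eigenvector for the smallest eigenvalue of the Hessian, and the SQP (Newton) vector. Hager and Park showed that it reaches a global minimizer from any starting guess, and by an earlier result of Hager the convergence is eventually quadratic. We determine how many iterations it may need to reduce the error in the cost to $\epsilon$ times the width of the spectrum, when all four vectors are computed exactly. If the multiplier in the SQP system is safeguarded by the residual, then in dimension $n\ge5$ and for small $\epsilon$, the worst case over all problems and starting guesses is $\min\{1/\epsilon,\ n/\sqrt\epsilon\}$, up to absolute constants. Without the safeguard, the lower bound and the upper bound $O(1/\epsilon)$ still hold, and the bound $O(n/\sqrt\epsilon)$ holds up to a logarithm of the spectral gap when the smallest eigenvalue is simple. The lower bound is attained on an open set of problems and starting guesses.

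*Key words and phrases.* Trust region subproblem, sequential subspace method, iteration complexity, near-critical values.

## 1. Introduction

Let $A$ be a symmetric $n$ by $n$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, not all equal, and let $b\in\mathbb R^n$. We study the problem

$$\text{minimize } f(x)=\tfrac12x^TAx-b^Tx\quad\text{subject to } x\in\mathcal B=\{x\in\mathbb R^n:\|x\|=1\},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Its minimum value is denoted $f^*$. The sequential subspace method (SSM) of Hager [8] starts from $x_0\in\mathcal B$ and takes $x_{k+1}$ to be a global minimizer of $f$ over $\mathcal S_k\cap\mathcal B$. Hager and Park [9] use the subspace

$$\mathcal S_k=\operatorname{span}\{x_k,\ p_k,\ \phi_1,\ z_k\}.\tag{2}$$

Here $\phi_1$ is a unit eigenvector for $\lambda_1$, and

$$\mu_k=x_k^T(b-Ax_k),\qquad p_k=(A+\mu_kI)x_k-b$$

are the least squares multiplier and the projected gradient. The SQP vector $z_k$, together with a scalar $\nu_k$, solves

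$$(A+\sigma_kI)z_k+\nu_kx_k=-p_k,\qquad x_k^Tz_k=0.\tag{3}$$

Any solution may be used, and we put $z_k=0$ if there is none. We consider two choices of the shift:

(i) the *plain* shift $\sigma_k=\mu_k$, as in [9];

(ii) the *safeguarded* shift $\sigma_k=\max\{\mu_k,\ \|p_k\|-\lambda_1\}$.

The second makes $A+\sigma_kI$ positive definite when $p_k\neq0$. The idea of safeguarding the multiplier in SSM goes back to [8].

The first three vectors in (2) give convergence to the global minimum [9], and the fourth gives local quadratic convergence [8]. Neither result says how long one must wait for the quadratic phase, and it is remarked in [9] that the early iterates may be drawn towards a saddle point. Since each iteration has an exact eigenvector, an exact linear solve, and a global subspace minimization at its disposal, one might expect the wait to be short. We ask how long it can be.

Let $N(\epsilon)$ be the first $k$ for which

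$$f(x_k)-f^*\le\epsilon(\lambda_n-\lambda_1).$$

We prove that for the safeguarded shift, $n\ge5$, and $\epsilon$ below an absolute constant, the largest value of $N(\epsilon)$ over all $A$, $b$, and $x_0$ lies between two absolute multiples of

$$\min\Big\{\frac1\epsilon,\ \frac n{\sqrt\epsilon}\Big\}.\tag{4}$$

Thus the exact exponent is $1/2$ in every fixed dimension $n\ge5$, and it is $1$ when the dimension is unrestricted. For the plain shift we prove the same lower bound and the same upper bound $O(1/\epsilon)$. Our other upper bound then requires $\lambda_2>\lambda_1$ and has an extra factor $\log2\kappa$, where

$$\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1).$$

The bound $O(1/\epsilon)$ does not use $z_k$. Hence, for either shift, the SQP vector cannot improve the order of this bound when $n\ge\epsilon^{-1/2}$.

Variants of SSM have been developed by Erway and Gill [5] and, for Stiefel manifolds, by Chen, Cheng, and Holtz [4]. We know of no earlier lower bound for (2), and of no global iteration bound that exploits the SQP vector. Much more is known about other approaches to (1). Carmon and Duchi [2] show that Krylov methods, randomized in the degenerate case, need $O(\epsilon^{-1/2})$ matrix-vector products up to a logarithm. Al Daas and Gould [1] analyze extended Krylov spaces. Ye [14] combines bisection with Newton's method, and the number of linear systems he solves grows like $\log\log(1/\epsilon)$. By (4), SSM has no comparable guarantee.

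The closest result in spirit is the example of Cartis, Gould, and Toint [3], in which Newton's method is as slow as steepest descent. Their cost function is interpolated, with a new piece for each iterate, and that freedom is absent for a quadratic. Our example rests on a persistent form of the Maratos effect [11], in which the curvature of the constraint spoils the SQP step. The bound $O(1/\epsilon)$ is the easy part of (4). It is essentially the argument of Frank and Wolfe [7] applied to the convex reformulation of (1) used in [10, 13]. The bound $O(n/\sqrt\epsilon)$ comes from a count of nearly stationary values, in the spirit of Yomdin's quantitative Sard theorem [15], with a constant that is linear in $n$.

## 2. Upper bound

Replacing $(A,b)$ by $(A-\lambda_1I,\,b)/(\lambda_n-\lambda_1)$ changes neither the iterates nor $N(\epsilon)$. We therefore assume that

$$\lambda_1=0,\qquad\lambda_n=1.$$

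Let $\ell\le n$ be the number of distinct eigenvalues of $A$. We write $\|v\|_M^2=v^TMv$ and

$$E_k=f(x_k)-f^*,\qquad P_k=f(x_k)-f(x_{k+1}).$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For $x,y\in\mathcal B$ and any $\mu\in\mathbb R$,

$$f(y)=f(x)+\big((A+\mu I)x-b\big)^T(y-x)+\tfrac12(y-x)^T(A+\mu I)(y-x).\tag{5}$$

We use the standard optimality conditions [12], [8, Lemma 2.1] in the following form. If $\mathcal S$ is a subspace, then $y\in\mathcal S\cap\mathcal B$ minimizes $f$ over $\mathcal S\cap\mathcal B$ if and only if, for some $\mu$, the vector $(A+\mu I)y-b$ is orthogonal to $\mathcal S$ and $A+\mu I$ is positive semidefinite on $\mathcal S$.

Fix a solution $x^*$ of (1) and put $e_k=x_k-x^*$. The multiplier of $x^*$ is nonnegative, so (5) gives

$$\tfrac12e_k^TAe_k\le E_k=\big((A+\mu I)x_k-b\big)^Te_k-\tfrac12e_k^T(A+\mu I)e_k\quad\text{for all }\mu.\tag{6}$$

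**Lemma 1.** *If $\mathcal S_k$ contains $x_k$ and $\phi_1$, then $\mu_{k+1}\ge0$, the vector $p_{k+1}$ is orthogonal to $\mathcal S_k$, and*

$$(v^Tr_k)^2\le2P_k\,v^T(A+\mu_{k+1}I)v\quad\text{for all }v\in\mathcal S_k,\tag{7}$$

*where $r_k=p_k+(\mu_{k+1}-\mu_k)x_k$.*

*Proof.* Since $x_{k+1}\in\mathcal S_k$, the multiplier in the optimality conditions for $x_{k+1}$ is $\mu_{k+1}$. It is nonnegative because $\phi_1\in\mathcal S_k$. Let $H=A+\mu_{k+1}I$ and $d=x_k-x_{k+1}$. By (5), $2P_k=d^THd$. Moreover, $r_k=p_{k+1}+Hd$, so $v^Tr_k=v^THd$ for $v\in\mathcal S_k$. The Cauchy–Schwarz inequality gives (7). □

**Lemma 2.** *If every $\mathcal S_k$ contains $x_k$, $p_k$, and $\phi_1$, then for $k\ge1$,*

$$E_k\le\min\{2,\ 2\|p_k\|,\ 4\sqrt{P_k}\}.\tag{8}$$

*If in addition $E_k>2P_k$, then*

$$\mu_{k+1}\le1\quad\text{and}\quad\|p_k\|^2+(\mu_{k+1}-\mu_k)^2\le4P_k.\tag{9}$$

*Proof.* Let $g=Ax_0-b$. If $g=0$, then $E_0=0$, since $f$ is convex. Otherwise $y=-g/\|g\|$ lies in $\mathcal S_0\cap\mathcal B$, and

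$$f(y)\le f(x_0)+g^T(y-x_0)+2\le f(x_0)+g^T(x^*-x_0)+2\le f^*+2.$$

Hence $E_k\le E_1\le2$. Taking $\mu=\mu_k\ge0$ in (6) gives $E_k\le2\|p_k\|$.

Now take $v=r_k$ in (7) and $\mu=\mu_{k+1}$ in (6). We obtain

$$\|r_k\|^2\le2P_k(1+\mu_{k+1}),\qquad E_k\le\|r_k\|\|e_k\|-\tfrac12\mu_{k+1}\|e_k\|^2.$$

If $\mu_{k+1}>1$, then $E_k\le\|r_k\|^2/(2\mu_{k+1})\le2P_k$, and so $E_k^2\le4P_k$. If $\mu_{k+1}\le1$, then $\|r_k\|^2\le4P_k$. This is (9), since $p_k^Tx_k=0$, and it gives $E_k\le2\|r_k\|\le4\sqrt{P_k}$. □

The secular equation for (1) has at most two roots between consecutive poles (see [6]). The next lemma is a version of this fact for points that are only nearly stationary. No separation of the eigenvalues is needed.

**Lemma 3.** *Let $M=A+\epsilon I$ with $\epsilon>0$. Suppose that $y_j\in\mathcal B$ and $\tau_j\in\mathbb R$, $1\le j\le2\ell+3$, satisfy*

$$\|y_i-y_j\|_M\le R,\qquad\|(A+\tau_jI)y_j-b\|_{M^{-1}}\le\eta$$

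*for all $i$ and $j$. Then $|f(y_i)-f(y_j)|\le7\eta R$ for some $i\ne j$.*

*Proof.* The numbers $-\lambda_i$ cut the real line into $\ell+1$ closed intervals, and one of them contains three of the $\tau_j$. Relabel these as $\tau_1\le\tau_2\le\tau_3$, and define

$$g_j=(A+\tau_jI)y_j-b,\quad u=y_2-y_1,\quad v=y_3-y_2,\quad\alpha=\tau_2-\tau_1,\quad\beta=\tau_3-\tau_2.$$

Applying (5) at $y_1$ and at $y_2$ and subtracting, we have

$$f(y_2)-f(y_1)=\tfrac12(g_1+g_2)^Tu-\tfrac14\alpha\|u\|^2,\tag{10}$$

with a similar formula for $f(y_3)-f(y_2)$. The first term on the right is at most $\eta R$ in magnitude, so we may assume that $\alpha,\beta>0$. Observe that

$$\begin{aligned}g_2-g_1&=(A+\tau_2I)u+\alpha y_1=(A+\tau_1I)u+\alpha y_2,\\ g_3-g_2&=(A+\tau_2I)v+\beta y_3=(A+\tau_3I)v+\beta y_2.\end{aligned}\tag{11}$$

Since the $y_j$ are unit vectors, $u^Ty_3=\frac12\|u\|^2+u^Tv$ and $v^Ty_1=-\frac12\|v\|^2-u^Tv$. The middle expressions in (11) therefore give

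$$\tfrac12\beta\|u\|^2+\tfrac12\alpha\|v\|^2+(\alpha+\beta)u^Tv=u^T(g_3-g_2)-v^T(g_2-g_1)\le4\eta R.\tag{12}$$

Next we bound $u^Tv$ from below. The last expressions in (11) give

$$\beta(A+\tau_1I)u-\alpha(A+\tau_3I)v=(\alpha+\beta)h,\qquad\|h\|_{M^{-1}}\le2\eta.$$

Take components in an orthonormal eigenbasis of $A$. The numbers $\lambda_i+\tau_1$ and $\lambda_i+\tau_3$ are both nonnegative or both nonpositive. Hence, if $u_iv_i<0$,

$$\beta|\lambda_i+\tau_1||u_i|+\alpha|\lambda_i+\tau_3||v_i|=(\alpha+\beta)|h_i|.$$

One of those two numbers has magnitude at least $\alpha+\beta$, so $\beta|u_i|\le|h_i|$ or $\alpha|v_i|\le|h_i|$. Summing over such $i$,

$$-\min\{\alpha,\beta\}\,u^Tv\le\sum_i|h_i|(|u_i|+|v_i|)\le4\eta R,$$

where the last step uses the fact that $M$ is diagonal in this basis.

If $\alpha\le\beta$, multiply (12) by $\alpha/(\alpha+\beta)\le\frac12$ to obtain

$$\tfrac14\alpha\|u\|^2\le2\eta R-\alpha u^Tv\le6\eta R.$$

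By (10), $|f(y_2)-f(y_1)|\le7\eta R$. If $\beta\le\alpha$, the same argument bounds $\frac14\beta\|v\|^2$ and $|f(y_3)-f(y_2)|$. □

**Theorem 1.** *Let $0<\epsilon\le1$, and suppose that every $\mathcal S_k$ contains $x_k$, $p_k$, and $\phi_1$. For all $b$ and $x_0$, the following hold.*

(a) *$N(\epsilon)\le16/\epsilon$.*

(b) *If every $\mathcal S_k$ also contains the SQP vector for the safeguarded shift, then $N(\epsilon)\le C\ell/\sqrt\epsilon$.*

(c) *If every $\mathcal S_k$ also contains the SQP vector for the plain shift and $\lambda_2>\lambda_1$, then $N(\epsilon)\le C\ell\log(2\kappa)/\sqrt\epsilon$.*

*Proof.* By (8), $E_1\le2$ and $E_{k+1}\le E_k-E_k^2/16$. Hence $E_k\le16/(k+7)$ for $k\ge1$, which proves (a).

For (b) and (c), let $0<\epsilon<2$ and consider the set of consecutive indices

$$\mathcal K=\{k\ge1:\epsilon<E_k\le2\epsilon\}.$$

It is enough to prove the stated bounds for $|\mathcal K|$, since they can then be summed over $\epsilon,2\epsilon,4\epsilon,\dots$. By (8), for $k\in\mathcal K$ we have $\epsilon^2/16\le P_k\le2$ and $\|p_k\|>\epsilon/2$.

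The system (3) is solvable for $k\in\mathcal K$. In case (b), $\sigma_k>\epsilon/2$. In case (c), Lemma 1 shows that $A+\sigma_kI$ is positive semidefinite and that its null space is orthogonal to $p_k$. In both cases $p_k^Tz+\frac12z^T(A+\sigma_kI)z$ attains a minimum subject to $x_k^Tz=0$.

Define

$$D_k=z_k^T(A+\sigma_kI)z_k=-p_k^Tz_k,\qquad\tau_k=\mu_k+\nu_k,\qquad M=A+\epsilon I.$$

By (3), $(A+\tau_kI)x_k-b=-(A+\sigma_kI)z_k$. Consequently,

$$\|(A+\tau_kI)x_k-b\|_{M^{-1}}^2\le D_k\max\{\epsilon,\sigma_k\}/\epsilon.\tag{13}$$

Taking $v=z_k$ in (7) gives

$$\sigma_kD_k\le2P_k\max\{\sigma_k,\mu_{k+1}\}.\tag{14}$$

Call $k\in\mathcal K$ *fast* if $E_k\le\frac52P_k$, and *regular* if $D_k\max\{\epsilon,\sigma_k\}\le200P_k^{3/2}$. A fast step multiplies the error by at most $3/5$, so there are at most two fast indices.

*Counting the regular indices.* Consider the regular $k$ with $\theta\le P_k<2\theta$, where $\theta\le2$. By (6), any two of these iterates satisfy $\|x_j-x_k\|_M^2\le16\epsilon+4\epsilon$. By (13), Lemma 3 applies to them with

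$$R^2=20\epsilon,\qquad\eta^2=200(2\theta)^{3/2}/\epsilon,\qquad\eta R\le C\theta^{3/4}.$$

Their costs are separated by at least $\theta$. If we keep every $J$th one, where $J=\lfloor7\eta R/\theta\rfloor+1$, the remaining costs are separated by more than $7\eta R$. By Lemma 3, at most $2\ell+2$ remain. The number of indices under consideration is thus at most $(2\ell+2)J\le C\ell\theta^{-1/4}$. Summing over $\theta=2^j\epsilon^2/16$, $j\ge0$, we find that there are at most $C\ell/\sqrt\epsilon$ regular indices.

*Indices that are not fast.* For such an index (9) holds, and we claim that $\mu_k<8\sqrt{P_k}$. Otherwise, (9) implies that

$$\sigma_k=\mu_k,\qquad\mu_{k+1}\le\tfrac54\mu_k,\qquad\mu_k\le\tfrac43,$$

and (14) gives $D_k\le\frac52P_k$. Since $\nu_k=-x_k^T(A+\sigma_kI)z_k$, we have $\nu_k^2\le(1+\sigma_k)D_k<6P_k$. Hence $\tau_k\ge\sigma_k/2$. Taking $\mu=\tau_k$ in (6),

$$E_k\le\sqrt{D_k}\,\|e_k\|_{A+\sigma_kI}-\tfrac14\|e_k\|_{A+\sigma_kI}^2\le D_k\le\tfrac52P_k,$$

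a contradiction. The claim and (9) show that $\sigma_k$ and $\mu_{k+1}$ are at most $10\sqrt{P_k}$. By (14),

$$\sigma_kD_k\le20P_k^{3/2}.\tag{15}$$

In case (b) we have $\epsilon<2\sigma_k$, so every index is fast or regular. This proves (b).

*The plain shift.* Suppose that $k\in\mathcal K$ is neither fast nor regular. By (15), $\mu_k<\epsilon$. Since $\epsilon\le4\sqrt{P_k}$, we also have $D_k>50P_k$, and then (14) gives $\mu_{k+1}\ge25\mu_k$.

Let $v=z_k-(\phi_1^Tz_k)\phi_1$. Then $p_k^Tv=-D_k$ and $\|v\|^2\le\kappa\,v^TAv\le\kappa D_k$. Inserting $v$ in (7),

$$\sqrt{D_k}\le\mu_{k+1}\sqrt\kappa+\sqrt{2P_k(1+\kappa\mu_{k+1})}.$$

If $\mu_{k+1}\le\epsilon/\kappa$, the right side is at most $(4+\sqrt6)\sqrt{P_k}$, which contradicts $D_k>50P_k$. Thus every such index satisfies

$$\mu_k<\epsilon,\qquad\mu_{k+1}\ge\max\{25\mu_k,\ \epsilon/\kappa\}.$$

At most $2+\log\kappa$ consecutive indices can have this property. These runs are separated by fast or regular indices, and (c) follows. □

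## 3. Lower bound

We now construct problems on which SSM, with the subspace (2), travels along a nearly flat valley and never uses $\phi_1$. Set

$$\omega=\tfrac3{11},\qquad\xi=\sqrt{1-\omega},\qquad\gamma_0=\tfrac{16}{11}.$$

Let $c_1\in(0,1]$ be an absolute constant, to be fixed below. Let $\delta>0$ be small, and let $m$ be an integer with $2\le m\le c_1/\delta$. In dimension $m+3$, take

$$A=\operatorname{diag}(0,\Lambda,1,1),\qquad\Lambda=\operatorname{diag}(c_1\delta^2+i\delta^3)_{i=1}^m,\qquad b=(0,0,b_0,0).\tag{16}$$

The scalar $b_0$ is specified below. Throughout this section, $\delta$ is smaller than an absolute threshold, and the constants in $O(\cdot)$ do not depend on $\delta$, $m$, $c_1$, or the iteration number.

The iterates will have the form $x=(0,w,\alpha,\beta)\in\mathcal B$, where $w\in\mathbb R^m$ has positive components. Let $\mu$ and $p$ be the multiplier and projected gradient at $x$, and define

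$$\bar\lambda=\frac{w^T\Lambda w}{\|w\|^2},\quad h=(\Lambda-\bar\lambda I)w,\quad u=\mu+\bar\lambda,\quad\gamma=\frac{\xi^2\|h\|^2}{u^3},\quad q=\frac{\xi\beta}u.$$

Note that $w^Th=0$. We describe the shape of $w$ by $\psi_i=2\log(w_i/w_{i+1})$, $1\le i<m$, and require that

$$\psi_1\le0,\qquad\psi_{m-1}\ge-1,\qquad1\le\psi_{i+1}-\psi_i\le3\quad(1\le i\le m-2).\tag{17}$$

**Lemma 4.** *If (17) holds, then*

$$c\delta^3\|w\|\le\|h\|\le C\delta^3\|w\|,\qquad\|(\Lambda-\bar\lambda I)h\|\le C\delta^6\|w\|.$$

*Proof.* Consider the probabilities $\pi_i=w_i^2/\|w\|^2$ on $\{1,\dots,m\}$. We must bound their variance from below and their fourth central moment from above. Let $\pi_j$ be the largest of them. By (17), $\pi_{j\pm i}\le e^{-i(i-1)/2}\pi_j$. This bounds the fourth moment and shows that $\pi_j\ge c$. If $1<j<m$, then $\psi_j\le\psi_{j-1}+3\le3$, so a neighbor of $j$ has probability at least $e^{-3}\pi_j$. The first two conditions in (17) give the same conclusion when $j=1$ or $j=m$. Hence the variance is at least $c$. □

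The identity $x^Tp=0$, which determines $\mu$, reads

$$b_0\alpha=u\|w\|^2+(1+\mu)(\alpha^2+\beta^2).\tag{18}$$

We choose $x_0$ and $b_0$ together. Take $w_i$ proportional to $e^{-(m-i)^2/2}$, with $\|w\|^2=\omega$. Then $\psi_i=1-2(m-i)$, and (17) holds. Define $u$ by $\gamma=\gamma_0$, so that $u=O(\delta^2)$ by Lemma 4. Put

$$\beta=\sqrt\omega\,u/\xi,\qquad\alpha=\sqrt{\xi^2-\beta^2},\qquad\mu=u-\bar\lambda,$$

and define $b_0$ by (18). Then $b_0=\xi+O(\delta^2)$, and at $x_0$ we have $\gamma=\gamma_0$ and $q^2=\omega$.

As $\delta\to0$, a step of SSM will be described by the following equations in the unknowns $(t,\rho,a,U)$:

$$\begin{aligned}\gamma t^2-2\xi^2a&=0,\\ U-1+t+\omega\rho-\xi^2a&=0,\\ (1-t)(\omega+q^2)-\rho(\omega^2+q^2)+\omega\xi^2a&=0,\\ (t-1)(\gamma+1+q^2)+\rho(\omega+q^2)-\xi^2a+(U-1)\gamma t&=0.\end{aligned}\tag{19}$$

**Lemma 5.** *There are absolute constants $\eta_1,\eta_2,\eta_3\in(0,\frac1{100}]$ with the following property. Suppose that*

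$$|\gamma-\gamma_0|\le\eta_1,\qquad|q^2-\omega|\le\eta_2.\tag{20}$$

*Then any system of four polynomial equations of degree at most two, whose coefficients are within $\eta_3$ of those in (19), has a solution that is within $\frac1{10}$ of $(\frac32,\frac12,\frac94,1)$ in each coordinate and satisfies $|\gamma/U^3-\gamma_0|\le\eta_1/2$.*

*Proof.* Put $V=1-t-\rho$ and use the first equation to eliminate $a$. After invertible linear combinations, the other three become

$$U-\omega V-\xi^2(1-t)-\tfrac12\gamma t^2=0,\qquad\omega U+q^2V=0,\qquad U(\gamma t-\xi^2)-\gamma=0.$$

When $\gamma=\gamma_0$ and $q^2=\omega$, a solution is $(t,U,V)=(\frac32,1,-1)$, which gives $\rho=\frac12$ and $a=\frac94$. The Jacobian with respect to $(t,U,V)$ at this point is

$$\begin{pmatrix}-\gamma_0&1&-\omega\\0&\omega&\omega\\ \gamma_0&\gamma_0&0\end{pmatrix},$$

with determinant $\omega\gamma_0(1+\omega+\gamma_0)\ne0$. By the implicit function theorem, the solution continues as a smooth function of all the coefficients of the system.

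Differentiate the three equations with respect to $\gamma$ at this point. We obtain

$$V'=-U',\qquad(1+\omega)U'=\gamma_0t'+\tfrac98,\qquad\gamma_0U'+\gamma_0t'+\tfrac12=0.$$

Hence $U'=11/48$, and the derivative of $\gamma/U^3$ is $1-3\gamma_0U'=0$. For small $\eta_1$, the unperturbed system with $q^2=\omega$ therefore satisfies $|\gamma/U^3-\gamma_0|\le\eta_1/4$ whenever $|\gamma-\gamma_0|\le\eta_1$. Now choose $\eta_2$ and $\eta_3$ by uniform continuity. □

We say that $x=(0,w,\alpha,\beta)\in\mathcal B$ is *admissible* if $w$ has positive components, $\alpha\ge\frac12$, $u>0$, and (17) and (20) hold. The starting guess $x_0$ is admissible.

At an admissible point, Lemma 4 shows that $u$, $\mu$, and $\beta$ are $O(\delta^2)$. These three bounds and $\alpha\ge\frac12$, combined with (18), yield

$$\begin{gathered}\alpha=\xi+O(\delta^2),\qquad\|w\|^2=\omega+O(\delta^2),\\ p=\big(0,\ uw+h,\ -u\omega/\xi+O(\delta^4),\ uq/\xi+O(\delta^4)\big).\end{gathered}\tag{21}$$

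Here the last component of $p$ is $(1+\mu)\beta$, and the one before it is found from $x^Tp=0$. By Lemma 4 again, $u\ge c_0\delta^2$, where $c_0>0$ is an absolute constant that does not depend on $c_1$. We now fix $c_1=\min\{1,c_0/200\}$. The diagonal entries of $\Lambda$ are then at most $u/100$, so

$$\mu\ge0.99u,\qquad0.99u\le\Lambda_{ii}+\mu\le1.01u.\tag{22}$$

**Lemma 6.** *At an admissible point, $\mu>\|p\|$, so the plain and safeguarded shifts agree. The solution of (3) satisfies*

$$\nu=-u+O(\delta^4),\qquad z=\big(0,\ -h/u+O(\delta^2),\ u/\xi+O(\delta^4),\ -uq/\xi+O(\delta^4)\big).\tag{23}$$

*Moreover, with $H=A+\mu I$, each of the following holds up to a factor $1+O(\delta)$:*

$$\begin{gathered}x^THx=\xi^2,\qquad x^THp=-\omega u,\qquad x^THz=u,\qquad\|z\|^2=\gamma u/\xi^2,\\ p^THp=(\omega^2+q^2)u^2/\xi^2,\qquad-p^THz=\|p\|^2=(\omega+q^2)u^2/\xi^2,\\ z^THz=-p^Tz=(\gamma+1+q^2)u^2/\xi^2.\end{gathered}\tag{24}$$

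*Proof.* The entries of (24) that do not involve $z$ follow from (21), (22), and $\omega+\xi^2=1$. Since $(\omega+q^2)/\xi^2<0.77$, we have $\|p\|<0.9u<\mu$.

The matrix $H$ is positive definite, and

$$z=-H^{-1}(p-ux)-(\nu+u)H^{-1}x.$$

By (21),

$$p-ux=\big(0,\ h,\ -u/\xi+O(\delta^4),\ uq/\xi+O(\delta^4)\big).$$

By Lemma 4 and (22),

$$(\Lambda+\mu I)^{-1}h=h/u-(\Lambda+\mu I)^{-1}(\Lambda-\bar\lambda I)h/u=h/u+O(\delta^2).$$

Since $w^Th=0$, it follows that $x^TH^{-1}(p-ux)=O(\delta^2)$. On the other hand, $x^TH^{-1}x\ge c\delta^{-2}$. The condition $x^Tz=0$ now gives $\nu+u=O(\delta^4)$, and (23) follows.

The $w$-block $z_w$ of $z$ satisfies

$$(\Lambda+\mu I)z_w=-h-(\nu+u)w.\tag{25}$$

The remaining entries of (24) follow from (23), (25), $Hz=-p-\nu x$, and $\|h\|^2=\gamma u^3/\xi^2$. □

**Lemma 7.** *If $x$ is admissible, then the next SSM iterate is unique and has the form $x^+=(0,w^+,\alpha^+,\beta^+)$, where $w^+$ has positive components, $\alpha^+\ge\frac12$, $u^+>0$, and $|\gamma^+-\gamma_0|\le\eta_1$. Moreover,*

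$$qq^+=-\omega+O(\delta^2),\qquad0\le\psi_i^+-\psi_i\le C\delta,\qquad\psi_{i+1}^+-\psi_i^+=\psi_{i+1}-\psi_i+O(\delta^2).\tag{26}$$

*Proof.* We look for the next iterate and its multiplier in the form

$$x^+=x+d,\qquad d=tz-\rho p-uax,\qquad\mu^+=\mu+(U-1)u.$$

The corresponding residual is

$$p^+=(A+\mu^+I)x^+-b=p+Hd+(U-1)u\,x^+.$$

Consider the four equations

$$\frac{\xi^2}u(\|x^+\|^2-1)=0,\qquad\frac1ux^Tp^+=0,\qquad\frac{\xi^2}{u^2}p^Tp^+=0,\qquad\frac{\xi^2}{u^2}z^Tp^+=0.$$

They are polynomial equations of degree at most two in $(t,\rho,a,U)$. By (24) and $x^Tp=x^Tz=0$, their coefficients differ from those of (19), taken in the same order, by $O(\delta)$. Let $(t,\rho,a,U)$ be the solution given by Lemma 5.

The first component of $p^+$ vanishes, so $p^+$ is orthogonal to the whole subspace (2). By (22), $\mu^+\ge0.89u>0$. Expanding around $x^+$ with (5), we see that $x^+$ is the unique global minimizer of the subspace problem. Its least squares multiplier is $\mu^+$.

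*The shape of $w^+$.* Since $z_w=-w-\nu(\Lambda+\mu I)^{-1}w$, we have $w_i^+=\chi(\Lambda_{ii})w_i$, where

$$\chi(\lambda)=1-ua-\rho(\lambda+\mu)-t-\frac{t\nu}{\lambda+\mu}.$$

On the interval $[\Lambda_{11},\Lambda_{mm}]$, (22) and (23) give

$$0.9\le\chi\le1.1,\qquad-C\delta^{-2}\le\chi'<0,\qquad|\chi''|\le C\delta^{-4}.$$

The derivatives of $\log\chi$ satisfy bounds of the same form. The entries of $\Lambda$ have spacing $\delta^3$, so the assertions about $\psi_i^+$ follow.

*The value of $\gamma^+$.* By (21) and (23), $w^+-w=O(\delta)$, while $\alpha^+-\alpha$ and $\beta^+$ are $O(\delta^2)$. In particular, $\alpha^+\ge\frac12$. By (25) and Lemma 4, $(\Lambda-\bar\lambda I)z_w=O(\delta^4)$, and so

$$(\Lambda-\bar\lambda I)w^+=h+O(\delta^4).$$

Take the inner product with $w^+$. Since $h^Tw^+=h^T(w^+-w)=O(\delta^4)$, we obtain $\bar\lambda^+=\bar\lambda+O(\delta^4)$. Therefore

$$h^+=h+O(\delta^4),\qquad u^+=Uu+O(\delta^4),\qquad\gamma^+=\gamma/U^3+O(\delta).$$

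By Lemma 5, $|\gamma^+-\gamma_0|\le\eta_1$.

*The value of $q^+$.* The estimates just proved show that (21) also holds at $x^+$. Hence

$$w^Tw^+=\tfrac12\big(\|w\|^2+\|w^+\|^2-\|w^+-w\|^2\big)=\omega+O(\delta^2).$$

Both $h^Tw^+$ and $w^Th^+$ are $O(\delta^4)$, and $h^Th^+=O(\delta^6)$. Inserting (21) in the exact relation $p^Tp^+=0$ gives

$$uu^+\big(\omega+\omega^2/\xi^2+qq^+/\xi^2\big)=O(\delta^6).$$

Since $\omega\xi^2+\omega^2=\omega$, this is the first relation in (26). □

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $n\ge5$ and $0<\epsilon\le\epsilon_0$, there is a nonempty open set of triples $(A,b,x_0)$, with $A$ symmetric, $x_0\in\mathcal B$, and $\kappa\le1/\epsilon$, on which SSM with the subspace (2) and either shift satisfies*

$$N(\epsilon)\ge c\min\{1/\epsilon,\ n/\sqrt\epsilon\}.$$

*Proof.* Define $\delta$ by $c_1\delta^2=10\epsilon$, and let $m=\min\{n-3,\lfloor c_1/\delta\rfloor\}$. If $\epsilon_0$ is small enough, then $m\ge2$ and the preceding lemmas apply. Use (16) and the starting guess constructed above. If $n>m+3$, append coordinates with eigenvalue $1$ in which $b$ and $x_0$ vanish. These coordinates remain zero.

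Suppose that $x_0,\dots,x_{k-1}$ are admissible. The first relation in (26) says that

$$\log\big((q^+)^2/\omega\big)=-\log(q^2/\omega)+O(\delta^2).$$

At $x_0$ we have $\psi_1=3-2m\le-m/2$. By Lemma 7, the point $x_k$ therefore satisfies

$$|\log(q^2/\omega)|\le Ck\delta^2,\qquad|\psi_{i+1}-\psi_i-2|\le Ck\delta^2,\qquad\psi_1\le-\tfrac m2+Ck\delta,\qquad\psi_{m-1}\ge-1,$$

as well as the conditions on $w$, $\alpha$, $u$, and $\gamma$. Since $m\delta\le1$, induction shows that $x_k$ is admissible for all $k\le c_2m/\delta$, where $c_2>0$ is a sufficiently small absolute constant.

For these $k$, compare $x_k=(0,w,\alpha,\beta)$ with the feasible point $(\|w\|,0,\alpha,\beta)$. As $\|w\|^2\ge\frac14$,

$$E_k\ge\tfrac12w^T\Lambda w\ge c_1\delta^2/8>\epsilon.$$

Hence $N(\epsilon)>c_2m/\delta\ge c\min\{1/\epsilon,n/\sqrt\epsilon\}$. Also, $\kappa\le1/(10\epsilon)$.

It remains to perturb the data. The eigenvalue $\lambda_1$ is simple. At each of these finitely many steps, $\mu_k+\lambda_1>\|p_k\|$, the system (3) is nonsingular, and the subspace minimizer is unique. The four vectors in (2) are linearly independent: they are pairwise orthogonal except for $p_k$ and $z_k$, and by (24) the cosine of the angle between those two is $O(\delta)$. Each step is therefore continuous in $(A,b,x_k)$ at these data. The strict inequalities above persist in a neighborhood of $(A,b,x_0)$. □

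Theorems 1 and 2 together give (4). Although the problem (16) is degenerate, almost every problem in the open set of Theorem 2 has $b^T\phi_1\ne0$ and is nondegenerate.

## 4. Illustration

The smallest example has $m=2$ and

$$A=\operatorname{diag}(0,\ \lambda,\ \lambda+\delta^3,\ 1,\ 1),$$

with $\lambda$ of order $\delta^2$. To leading order, the first step is $\frac32z-\frac12p-\frac94ux$, and the later steps have nearly the same coefficients. Such a step reverses the sign of $\beta$ and turns $w$ through an angle of order $\delta$. It lowers the cost by about $3u^2$, which is of order $\delta^4$, while the error is of order $\delta^2$.

The valley along which $w$ turns contains saddle points with the negative multipliers $-\lambda$ and $-\lambda-\delta^3$. At those points, $\phi_1$ gives a decrease by [9, Lemma 3]. However, a tangential step of length $\delta$ leaves the sphere by a distance of order $\delta^2$. The return to the sphere holds $\alpha$ below $b_0$ by an amount of the same order, and this keeps $\mu_k$ positive. Every subspace problem is then solved without any contribution from $\phi_1$, for at least $c/\delta$ iterations. Increasing $m$ lengthens the valley, which accounts for the factor $n$ in (4).

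Two questions are not settled here. We do not know whether the factor $\log2\kappa$ in Theorem 1(c) can be removed. Also, the starting guesses in Theorem 2 are chosen together with the problem, so the theorem gives no lower bound for a prescribed rule such as $x_0=b/\|b\|$.
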